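# Learning to Dimension a Cloud Cache Within a Single Frame: Sharp Regret Against Label-Invariant Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to lease and operate a cloud cache during one frame of fixed length, when each of $N$ contents has its own unknown request and delivery rates. Individual rates cannot be learned in so short a time. We therefore compete with the best label-invariant policy, which may know the whole list of rates but not which content has which. We assume Poisson requests, finite request queues, rates that are constant within the frame, and storage billed at its peak. For bounded delivery rates and request rates up to $N^2$, we give a polynomial-time algorithm with regret $O(N\log\log N/\log N)$ on every instance. For arbitrary continuous-time restless bandits with a fixed finite state space and bounded, unknown, heterogeneous rates, we obtain regret at most $N\exp(-(\frac12+o(1))\sqrt{\log N\log\log N})$. Both bounds are tight for caches at every positive storage price at which leasing can pay. The first is tight up to a constant factor, and the second including the constant $\frac12$.**

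## I. INTRODUCTION

A content provider that rents cloud storage must decide, frame after frame, how much to lease and what to cache. Xiong, Wang, Yan and Li [1] model this as a restless multi-armed bandit (RMAB) whose budget is itself a decision. They propose an index policy for large catalogs with known rates. Since rates change between frames, they also propose an algorithm, fW-UCB, that relearns them in every frame. Its stated regret is of order $N\sqrt T$ for $N$ contents and frame length $T$.

These two proposals address different limits. The index policy needs many contents, whereas the learner needs many observations of each content. Long-tailed traffic offers only the former. The YouTube trace in [1] has about 0.6 million requests for 0.3 million contents over two weeks. When $T$ is fixed, a regret of order $N\sqrt T$ is as large as the whole cost.

We ask how well a provider can learn within a single frame. No learner can approach an oracle that knows the rates of each named content (Remark 3). However, standard learning rules treat content names symmetrically. On each instance, we therefore compare with the best symmetric rule *designed for that instance*. Such a rule knows the exact popularity profile from the start, leases accordingly, and explores optimally.

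Our main finding is that one algorithm matches this benchmark on all instances of the classes below, up to a vanishing cost per content. The frame length and the finite state space are fixed, and storage is billed at its peak. Write $X_N=\sqrt{\log N\log\log N}$.

- For caches with bounded delivery rates and request rates up to $N^2$, the regret is $O(N\log\log N/\log N)$ (Theorem 1). This covers every popularity profile with $O(N)$ total traffic.
- For continuous-time RMABs with bounded rates, the regret is at most $Ne^{-(1/2+o(1))X_N}$ (Theorem 2). All arms may differ, and no indexability, mixing or attractor condition is needed. The classical fixed budget is included.
- For caches with a positive storage price at which leasing can pay, no algorithm improves either rate (Theorem 3).

The algorithm watches a vanishing fraction of the catalog for a vanishing fraction of the frame. This reveals little about any one content. It does reveal the short-time behavior of the population, which can be continued analytically to the whole frame.

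## II. RELATED WORK

We review three lines of work and then explain what we take from them.

**Cache Dimensioning.** Elastic provisioning has been treated by TTL methods [2] and by restless bandits [1]. Leconte et al. [3] cache rarely requested contents using a given prior on popularity. Here the prior is unknown, the observations depend on the actions, and the lease is chosen as well.

**Restless Multi-Armed Bandit.** With known parameters, Whittle's relaxation [4] leads to asymptotically optimal policies for finite horizons [5], [6] and for average cost [7], [8], including heterogeneous arms [9]. With unknown parameters, guarantees improve with the horizon [1], [10], [11] or with the number of samples available for learning the arm models [12]. We know of no earlier regret bound that is $o(N)$ at a fixed horizon for unknown heterogeneous arms.

**Compound Decisions and Extrapolation.** Symmetric benchmarks go back to Robbins [13], and they underlie instance-optimal distribution learning [14], [15]. For static problems, they are compared with Bayes rules under the empirical prior in [16]–[18]. Priors have been learned by moment matching [19], from earlier bandit tasks [20], and from collections of adaptive experiments [21]. Our learner must act before any task has finished. This connects it to predicting unseen species, where extrapolation by a logarithmic factor is possible [15], [22].

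**Design Philosophy.** We keep the model of [1] and its division into planning and execution, but use none of its theorems. We borrow the coupling with virtual arms from [8]. The use of analytic continuation, and of Laguerre polynomials in lower bounds, follows work on static extrapolation [23], [24]. The new steps are a comparison of the symmetric and Bayes benchmarks under coupled adaptive control, an extrapolation bound that holds for all policies at once, and a lower bound driven by the irreversibility of the lease.

## III. MODEL AND PROBLEM FORMULATION

### A. System Model

We consider one frame $[0,T]$ and contents $1,\dots,N$.

**Requests.** Content $n$ has $S_n(t)\in\{0,\dots,S_{\max}\}$ outstanding requests, where $1\le S_{\max}<\infty$. Requests arrive at rate $\lambda_n$. Those that find a full queue are lost and unobserved.

**Content Caching.** We set $A_n(t)=1$ if content $n$ is cached and $A_n(t)=0$ otherwise. As in [1], deliveries occur at rate $\mu_nS_nA_n$.

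**Cache Dimensioning.** Storage may be added during the frame but is not refunded. The lease is thus $B=\operatorname{ess\,sup}_t\sum_nA_n(t)$, at a price $c_b\ge0$ per slot. We require $B\le\alpha N$ for a fixed $\alpha\in(0,1]$. This covers leases fixed at time zero and leases chosen after a planning phase. The case $c_b=0$ is the classical RMAB with a budget inequality.

### B. System Dynamics

More generally, a content is an arm on a fixed finite set $\mathcal S$ with a known holding cost $h(s,a)\ge0$. For caches, $h(s,a)=s$. The *type* $\theta=(s^0,q)$ of an arm consists of its initial state and its jump rates $q(s,a,s')$, $s'\ne s$. Arms have independent sources of randomness. A policy chooses actions predictably from the observed state histories and a random seed.

We use three classes of types:

- $\Theta_1$: cache contents with $0\le\lambda\le N^2$ and $0\le\mu\le\bar\mu$;
- $\Theta_2$: general arms with all rates in $[0,L]$;
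- $\Theta_3$: cache contents with $0\le\lambda\le\bar\lambda$ and $0\le\mu\le\bar\mu$, a special case of $\Theta_2$.

Initial states are arbitrary, and $L,\bar\lambda,\bar\mu>0$ are known constants. Throughout, $N$ is sufficiently large, and $C,c>0$ depend only on the fixed model constants. In all three classes:

**(P1)** All rates are at most $N^2$, and an arm makes at most $C$ jumps in expectation under any control.

**(P2)** $\sum_{s'}|q(s,1,s')-q(s,0,s')|\le C$ for every $s$.

For $\Theta_1$, (P1) holds because accepted requests outnumber deliveries by at most $S_{\max}$.

### C. Problem Formulation

The cost of a policy $\pi$ on an instance $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$ is
$$
\mathcal C(\pi,\boldsymbol\theta)=\mathbb E\Big[\sum_n\int_0^Th(S_n(t),A_n(t))\,dt+c_bB\Big].
$$
A policy is *label-invariant* if its cost does not change when the instance is permuted. The best cost achievable by such a policy is
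$$
\mathrm{OPT}(\boldsymbol\theta)=\inf_\pi\frac1{N!}\sum_{\text{permutations }p}\mathcal C\big(\pi,(\theta_{p(1)},\dots,\theta_{p(N)})\big).
$$
The infimum is taken separately for each instance. The regret and the minimax regret are
$$
\Delta(\pi,\boldsymbol\theta)=\mathcal C(\pi,\boldsymbol\theta)-\mathrm{OPT}(\boldsymbol\theta),\qquad
\Delta_N(\Theta)=\inf_\pi\sup_{\boldsymbol\theta\in\Theta^N}\Delta(\pi,\boldsymbol\theta).
$$

**Remark 1.** *Any rule that uses these observations becomes label-invariant once the content names are shuffled at random. The benchmark is therefore at least as good as the shuffled version of every recency, frequency, optimistic or posterior sampling rule, with its lease and parameters tuned to the instance.*

## IV. POPULATION FLUID POLICY

We first reduce the problem to learning the empirical distribution $G=\frac1N\sum_n\delta_{\theta_n}$ in a weak sense. Proofs are in Appendix A.

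### A. Optimal Fluid Control

Consider one arm whose hidden type is drawn from $G$. A *single-arm policy* $\phi$ acts on that arm's state history and a seed. Let $P_{\phi,G}$ be the law of the seed and the trajectory. Let $H(\phi,G)$ be the expected holding cost and $a_t(\phi,G)$ the probability of being active at time $t$. Define
$$
\operatorname{dist}(G,G')=\sup_\phi\operatorname{TV}(P_{\phi,G},P_{\phi,G'}).
$$

The benchmark policy knows the multiset of types, so it can learn about one arm by experimenting on the others. The next result shows that this gains little.

**Proposition 1.** *Under (P1), there is $\gamma\in(0,\frac12)$ such that every instance admits a single-arm policy $\phi$ and $b\in[0,\alpha]$ with*
$$
H(\phi,G)+c_bb\le \frac{\mathrm{OPT}(\boldsymbol\theta)}N+N^{-\gamma},\qquad a_t(\phi,G)\le b+N^{-\gamma}\ \text{ for a.e. }t.
$$

Given an estimate $\hat G$ and a small $\varepsilon\ge N^{-\gamma}$, consider the fluid problem
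$$
\inf_{\phi,\ b\in[0,\alpha]}H(\phi,\hat G)+c_bb\quad\text{s.t.}\quad a_t(\phi,\hat G)\le b+2\varepsilon\ \text{ for a.e. }t.\tag{1}
$$
An *$\varepsilon$-plan* is a pair $(\hat\phi,\hat b)$ that is feasible with $4\varepsilon$ in place of $2\varepsilon$ and whose objective exceeds (1) by at most $\varepsilon$.

**Proposition 2.** *If $\hat G$ has a rational description of size polynomial in $N$ and its types satisfy (P1), an $\varepsilon$-plan can be computed in polynomial time.*

### B. The Policy and Its Asymptotic Optimality

**Definition 1.** *(Population Fluid Policy) Lease $\lfloor N\hat b\rfloor$ slots. Each content evaluates $\hat\phi$ on its own state history since time zero, with its own seed, and bids for a slot when the output is 1. Grant as many bids as the lease allows.*

**Proposition 3.** *Assume (P1), (P2) and $\operatorname{dist}(G,\hat G)\le\varepsilon$. Let any fixed subset of the contents stay passive until time $2\varepsilon$ and then follow Definition 1 with an $\varepsilon$-plan. Their expected holding cost plus $c_b\lfloor N\hat b\rfloor$ is at most $\mathrm{OPT}(\boldsymbol\theta)+C\varepsilon N$.*

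## V. REINFORCEMENT LEARNING SOLUTIONS

### A. Algorithm Description

A *probe* is a short experiment on one content, together with polynomially many test events.

**Algorithm 1: Population learning**

1. Apply the probe to $m=\lceil\varepsilon N\rceil$ uniformly chosen contents. Keep the others passive.
2. Set $\eta=\log N/\sqrt m$. By linear programming, find a distribution $\hat G$ under which each test event has probability within $\eta$ of its observed frequency. Its support is restricted to types in the class whose rate parameters are multiples of $1/N$. If no such distribution exists, use any point mass on this grid.
3. Compute an $\varepsilon$-plan for $\hat G$.
4. From time $2\varepsilon$, run Definition 1 on the unprobed contents. Keep the probed ones passive.

**Probe I (caches).** Take $\varepsilon=C_1\log\log N/\log N$, with $C_1$ a sufficiently large constant. There are two tests.

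- The *request test* keeps the content passive and measures the time $\xi$ to the first request, stopping at $\varepsilon$.
- The *delivery test* caches the content and measures the exposure $\zeta=\int S\,dt$ up to the first delivery, stopping when it reaches $\varepsilon$.

If $s^0<S_{\max}$, run the request test, followed by the delivery test if the queue is then nonempty. If $s^0=S_{\max}$, run the delivery test, followed by the request test if a delivery occurred. This takes time at most $2\varepsilon$. It partially reveals independent variables $\xi\sim\mathrm{Exp}(\lambda)$ and $\zeta\sim\mathrm{Exp}(\mu)$.

The test events are $\{s^0=s\}\cap E_s(u,x)$ for $u,x\in[0,\varepsilon]\cap N^{-3}\mathbb Z$, where
$$
E_s(u,x)=\begin{cases}\{\xi\le u,\ \zeta>x\}^c,&s=0,\\ \{\xi>u,\ \zeta>x\},&0<s<S_{\max},\\ \{\zeta\le x,\ \xi>u\}^c,&s=S_{\max}.\end{cases}
$$
Each of them is determined by what the probe observes.

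**Probe II (general arms).** With $C_2$ a sufficiently large constant, take
$$
k=\Big\lfloor\sqrt{\tfrac{\log N}{\log\log N}}\Big\rfloor-3,\qquad \beta=e^{-X_N/2},\qquad \varepsilon=\big(\beta+(C_2/k)^k\big)\log N .
$$
Apply $k$ independent uniform actions, each for time $\beta$, and record the state after each. This takes time at most $\varepsilon$. The test events are the possible prefixes $(s_0,a_1,s_1,\dots,a_j,s_j)$, $0\le j\le k$, of the record.

### B. The Learning Regret

**Theorem 1.** *For every fixed $c_b\ge0$, Algorithm 1 with Probe I runs in time polynomial in $N$ and satisfies*
$$
\Delta(\pi,\boldsymbol\theta)\le C\,\frac{N\log\log N}{\log N}\qquad\text{for all }\boldsymbol\theta\in\Theta_1^N .
$$

**Theorem 2.** *For every fixed $c_b\ge0$, Algorithm 1 with Probe II runs in time polynomial in $N$ and satisfies*
$$
\Delta(\pi,\boldsymbol\theta)\le Ne^{-(1/2+o(1))X_N}\qquad\text{uniformly over }\boldsymbol\theta\in\Theta_2^N .
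$$

*Proof Outline:* The fit makes $G$ and $\hat G$ agree on the probe to polynomial accuracy. Extrapolation turns this into $\operatorname{dist}(G,\hat G)\le\varepsilon$, and Proposition 3 gives regret $O(\varepsilon N)$. Appendix B contains the full proofs.

**Remark 2.** *No data from earlier frames are used. The bounds therefore hold in every frame, measured from the queue lengths at its start, however the rates change between frames. The constants depend on $T$ and $\mathcal S$, and the degree of the running time depends on $|\mathcal S|$.*

## VI. LOWER BOUNDS

A cache slot produces deliveries at rate at most $\bar\mu S_{\max}$, and a delivery at time $t$ saves at most $T-t$. Leasing nothing is therefore optimal on every instance if $c_b\ge\bar\mu S_{\max}T^2/2$. At every other positive price, our rates are optimal.

**Theorem 3.** *Let $S_{\max}\ge1$ and $0<c_b<\bar\mu S_{\max}T^2/2$. Then*
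$$
\Delta_N(\Theta_1)=\Theta\Big(\frac{N\log\log N}{\log N}\Big),\qquad \Delta_N(\Theta_3)=Ne^{-(1/2+o(1))X_N}.
$$
*The lower bounds hold even if all contents share a delivery rate that is revealed to the learner.*

*Proof Outline:* We construct two populations that cannot be distinguished before a time $\tau$. A slot is slightly profitable in one and slightly unprofitable in the other. Leasing early is a mistake in the second population, while waiting until $\tau$ forfeits the profit in the first. See Appendix C.

## VII. CONCLUSION

In the finite-queue model with peak billing, a provider can match the best label-invariant policy within one frame, up to a vanishing cost per content. We determined the optimal rates, and a single planning phase attains them. These rates are slow and the results are asymptotic. We do not treat unbounded queues or rates that drift inside a frame, and we leave open whether Theorem 2 is tight when $c_b=0$.

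## APPENDIX A: PROOFS ON THE POPULATION FLUID POLICY

We use standard facts about jump processes with bounded predictable intensities [25]. The initial law and the intensities determine the law of the process. A path has density equal to the product of the intensities at its jumps, times the exponential of minus the integrated total intensity. If the rates are hidden and random, the observed intensities are their posterior means. For laws $P,P'$ with intensities $p,p'$,
$$
\mathrm{KL}(P\|P')=\mathrm{KL}(\text{initial laws})+\mathbb E_P\int_0^T\sum_{\text{possible jumps}}\Big(p\log\frac p{p'}-p+p'\Big)dt.\tag{2}
$$

**Proof of Proposition 1.** Let $\pi$ be within 1 of the infimum defining $\mathrm{OPT}$. Let $P$ be the law of its seed and all trajectories on the randomly permuted instance.

*Step 1: comparison with independent types.* Put $d=2|\mathcal S|^2$ and $\delta=N^{-1/(d+2)}$. Round every rate $q$ up to a value $q'\in\{\delta(1+\delta)^i:i\ge0\}$, so that $0\le q'-q\le\delta(1+q)$. There are $D\le|\mathcal S|(C\log N/\delta)^d$ possible rounded types, and hence $D\log(N+1)\le N\delta$.

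Let $G'$ be the rounded empirical distribution. Let $P'$ be the law under $\pi$ on the permuted rounded instance, and $Q$ the law under $\pi$ with types i.i.d. from $G'$. By (2), (P1) and convexity, $\mathrm{KL}(P\|P')\le CN\delta$. The same calculation for one arm, with Pinsker's inequality, gives $\operatorname{dist}(G,G')\le C\sqrt\delta$.

The law $P'$ is obtained from $Q$ by conditioning the empirical distribution of the types to equal $G'$. This event has probability at least $(N+1)^{-D}$ [26, Thm. 11.1.4]. Thus $dP'/dQ\le(N+1)^D$, and
$$
\mathrm{KL}(P\|Q)\le \mathrm{KL}(P\|P')+D\log(N+1)\le CN\delta .
$$

*Step 2: changing one arm at a time.* Let $p_n$ and $\bar p_n$ be the observed intensities of arm $n$ under $P$ and $Q$. Set $p_n=0$ on histories that have zero density under $P$. Under $Q$ the likelihood factorizes over arms, so $\bar p_n$ is the posterior mean under $G'$ given only the states and actions of arm $n$.

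Define $P^n$ to have the initial law of $P$, intensity $\bar p_n$ for arm $n$, and intensity $p_l$ for each $l\ne n$. By (2),
$$
\sum_n\mathrm{KL}(P\|P^n)\le\mathrm{KL}(P\|Q)\le CN\delta .
$$
Hence $\frac1N\sum_n\operatorname{TV}(P,P^n)\le C\sqrt\delta$.

*Step 3: a single-arm policy.* Take a real arm with prior $G'$ and call it arm $n$. Given its initial state, sample the other initial states from their conditional law under $P$. Simulate the other arms with intensities $p_l$, and follow $\pi$. The simulation uses only observed histories, so it contributes to the likelihood a factor free of the real arm's type. The real arm therefore has observed intensity $\bar p_n$, and the joint law is $P^n$.

Let $\phi$ do this for a uniformly random $n$, and put $b=\mathbb E_P[B]/N\le\alpha$. Under $P$, the expected fraction of active arms is at most $b$ at almost every time. Passing to the laws $P^n$, and then from $G'$ to $G$, changes activities and the cost per arm by at most $C\sqrt\delta$. The claim follows with $\gamma=1/(4d+8)$. □

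**Proof of Proposition 2.** Divide the frame into steps of length $\delta=T/N^6$. Consider the discrete-time arm that jumps from $s$ to $s'$ with probability $\delta q(s,a,s')$.

Any policy $\phi$ can be imitated on this arm. At the start of a step, let $I_a$ be the set of times in the step at which $\phi$ would use action $a$ if no jump occurred. Choose $a$ with probability $|I_a|/\delta$. If a jump occurs, report it to $\phi$ at a uniform time in $I_a$. The law of the reported step is within $O(N^4\delta^2)$ of the true law in total variation. Summing over steps, costs and step-averaged activities agree up to $O(N^{-2})$. The same bound holds when a discrete-time policy is run on the continuous-time arm.

In discrete time, the posterior depends only on the initial state and the counts of the triples $(s,a,s')$. Together with the current state and step, these define a Markov decision process of polynomial size. Its constrained problem is a linear program in the occupation measures and $b$ [27]. Solving it with slack $3\varepsilon$ gives an $\varepsilon$-plan. □

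**Proof of Proposition 3.** Couple each content in the subset to a virtual copy that has the same seed and follows $\hat\phi$ from time zero without a capacity limit. Drive both by the same Poisson random measures, so that the virtual copies are independent. A content and its copy can first separate only while a bid is denied. By (P2), they then separate at rate at most $C$. Before time $2\varepsilon$, we regard every bid as denied.

Let $Z(t)$ count the pairs that have separated by time $t$, and let $Y(t)$ count the active virtual copies. Then $\mathbb EY(t)\le N(\hat b+5\varepsilon)$ and $\operatorname{Var}Y(t)\le N$. After time $2\varepsilon$, at most $(Y(t)-\lfloor N\hat b\rfloor)^++Z(t)$ bids are denied, and the first term has mean at most $C\varepsilon N$. Therefore
$$
\mathbb EZ(t)\le C\varepsilon N+C\int_0^t\mathbb EZ(r)\,dr .
$$
Gronwall's inequality gives $\mathbb EZ(t)\le C\varepsilon N$. Real and virtual holding costs differ only for separated or denied contents. The cost in question is thus at most $N[H(\hat\phi,G)+c_b\hat b]+C\varepsilon N$.

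The pair from Proposition 1 is feasible in (1), and exchanging $G$ with $\hat G$ changes $H$ by at most $C\varepsilon$. The bracket is consequently at most $\mathrm{OPT}/N+C\varepsilon$. □

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

**The Fit.** Imagine that all $N$ contents are probed and $m$ of the outcomes are then sampled. Apply Hoeffding's inequality to both stages, using its version without replacement for the second [28]. With probability at least $1-1/N$, every test frequency is within $\eta/2$ of its probability under $G$.

Rounding the rates of $G$ down to the grid changes test probabilities by $O(1/N)$. So on this event Step 2 is feasible, even with coefficients computed only to accuracy $N^{-2}$, and
$$
|\mathbb P_G(E)-\mathbb P_{\hat G}(E)|\le2\eta\quad\text{for every test event }E.\tag{3}
$$

**Extrapolation for Caches.** We use the two-constants theorem [29] in the following form. Let $F$ be holomorphic on $\mathbb H=\{\operatorname{Re}z>0\}$, with $|F|\le1$ there and $|F|\le r\le 1$ on $(0,y]$. Then
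$$
|F(z)|\le r^{\omega(z/y)},\tag{4}
$$
where $\omega$ is the harmonic measure of the slit $(0,1]$ in $\mathbb H\setminus(0,1]$, extended by 1 on the slit. The conformal map $z\mapsto\sqrt{z^2-1}$ gives $\omega(z)=\frac2\pi\arcsin\frac1z\ge\frac2{\pi z}$ for real $z\ge1$. Also, $\omega$ has a positive minimum on the disc $|z-\frac12|\le\frac14$.

**Lemma 1.** *For Probe I with $C_1$ large enough, (3) implies $\operatorname{dist}(G,\hat G)\le\varepsilon$.*

*Proof.* Fix an initial state $s$. The probability of $E_s(u,x)$ for a type with this initial state is
$$
\psi_\theta(u,x)=e^{-\lambda u-\mu x}+\mathbb 1_{\{s=0\}}(1-e^{-\mu x})+\mathbb 1_{\{s=S_{\max}\}}(1-e^{-\lambda u}).
$$
Put $f=\frac16\int\mathbb 1_{\{s^0=s\}}\psi_\theta\,d(G-\hat G)$. This function is entire, and $|f|\le1$ when both arguments have nonnegative real parts. On the real quadrant, $\psi_\theta$ is $N^2$-Lipschitz in each variable. Hence (3) gives $|f|\le N^{-1/3}$ on $[0,\varepsilon]^2$.

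*Step 1: derivatives of $f$.* Let $R=2S_{\max}T$. For $(u,x)\in[0,R]^2$, apply (4) to $z\mapsto f(zu,zx)$ with $y=\varepsilon/R$. At $z=1$ this gives $|f(u,x)|\le N^{-c\varepsilon}$.

Now let $0<u,x\le R/2$. Apply (4) in the first variable with $y=2u$, and then in the second with $y=2x$. The same bound, with a smaller $c$, holds on the product of the discs $|z-u|\le u/2$ and $|z'-x|\le x/2$. Cauchy's estimate yields
$$
|\partial_u^i\partial_x^jf(u,x)|\le N^{-c\varepsilon}\,i!\,j!\,(2/u)^i(2/x)^j,\tag{5}
$$
with $c$ independent of $C_1$. If $i=0$ we may keep $u$ real and allow $u=0$, reading the corresponding factor as 1. The same applies to $j$ and $x$.

*Step 2: path densities.* Fix a single-arm policy. For a path starting at $s$, let $i$ and $j$ count its accepted requests and its deliveries. Put
$$
u=\int_0^T\mathbb 1_{\{S<S_{\max}\}}\,dt,\qquad x=\int_0^TSA\,dt .
$$
With respect to a measure that does not depend on $(\lambda,\mu)$, the seed and the path have density $\lambda^i\mu^je^{-\lambda u-\mu x}$.

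This density equals $(-1)^{i+j}\partial_u^i\partial_x^j\psi_\theta(u,x)$. Indeed, if $s=0$, then either $i\ge1$ and differentiation removes the extra term of $\psi_\theta$, or $i=j=x=0$ and that term vanishes. The case $s=S_{\max}$ is symmetric. The densities under $G$ and $\hat G$ therefore differ by $6|\partial_u^i\partial_x^jf(u,x)|$.

*Step 3: integration.* Let $J=\lceil2\log\log N/\log\log\log N\rceil$. Call a path *regular* if $j\le J$, if $u\ge N^{-3}$ whenever $i\ge1$, and if $x\ge N^{-3}$ whenever $j\ge1$. The number of deliveries is dominated by a Poisson variable of mean $\bar\mu S_{\max}T$, and $\lambda\le N^2$. So irregular paths have probability $O(1/\log N)$ under every type in $\Theta_1$.

On regular paths $i\le J+S_{\max}$, which gives $i!\,j!\,4^{i+j}\le(\log N)^{4+o(1)}$. Let $\mathcal D$ consist of 0 and the powers of two in $[1/R,N^3]$. If $i\ge1$, choose $\lambda'\in\mathcal D\cap[\frac1{2u},\frac1u]$, and otherwise choose $\lambda'=0$. Then $u^{-i}\le e\,2^i(\lambda')^ie^{-\lambda'u}$. Treat $x$ likewise. By (5), the density difference on regular paths is at most
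$$
(\log N)^{4+o(1)}N^{-c\varepsilon}\sum_{\lambda',\mu'\in\mathcal D}(\lambda')^i(\mu')^je^{-\lambda'u-\mu'x}.
$$
Each summand is itself a path density, so it integrates to at most 1. There are $O(\log^2N)$ summands. Summing over $s$ gives
$$
\operatorname{dist}(G,\hat G)\le (\log N)^7N^{-c\varepsilon}+C/\log N .
$$
This is at most $\varepsilon$ once $C_1\ge8/c$. □

**Extrapolation for General Arms.**

**Lemma 2.** *For Probe II with $C_2$ large enough, (3) implies $\operatorname{dist}(G,\hat G)\le\varepsilon$.*

*Proof.* Let $Q^a$ be the generator under action $a$. For a word $w=(s_0,a_1,s_1,\dots,a_j,s_j)$ of length $j$, in which consecutive states may coincide, define
$$
M_G(w)=\int\mathbb 1_{\{s^0=s_0\}}\prod_{i=1}^jQ^{a_i}(s_{i-1},s_i)\,dG .
$$
In the path density, expand the factor $\exp\int Q^{A(t)}(S(t),S(t))\,dt$ as a series. For any event $E$, this gives the absolutely convergent expansion
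$$
P_{\phi,G}(E)=\mathbb E_{\rm seed}\sum_{j\ge0}\int_{0<t_1<\dots<t_j<T}\ \sum_{s_0,\dots,s_j}M_G(w)\,\mathbb 1_E\;dt_1\cdots dt_j .
$$
Here the path moves to $s_i$ at time $t_i$, and $a_i$ is the action of $\phi$ at that time. Hence
$$
\operatorname{dist}(G,\hat G)\le\sum_{j\ge0}\frac{|\mathcal S|^{j+1}T^j}{j!}\max_{|w|=j}|M_G(w)-M_{\hat G}(w)|.\tag{6}
$$

Define $p_G(w)$ like $M_G(w)$, with $e^{\beta Q^a}$ in place of $Q^a$. A prefix $w$ has probability $2^{-j}p_G(w)$, so (3) gives $|p_G(w)-p_{\hat G}(w)|\le2^{k+1}\eta$ for $j\le k$.

Replacing each $Q^a$ in $M_G(w)$ by $(e^{\beta Q^a}-I)/\beta$ causes an error of at most $\beta C^j$. On expanding the product, the result is $\beta^{-j}$ times a signed sum of at most $2^j$ values $p_G(w')$. Each $w'$ is obtained from $w$ by deleting some steps with $s_{i-1}=s_i$. The maximum in (6) is thus at most $2\beta C^j+2(4/\beta)^k\eta$ for $j\le k$. It is at most $2C^j$ for every $j$. Therefore
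$$
\operatorname{dist}(G,\hat G)\le C\beta+C(4/\beta)^k\eta+(C_2/k)^k .
$$
Our parameters satisfy $\beta^{-k}\le N^{1/2}\beta^3$ and $\eta\le(N\beta)^{-1/2}\log N$. Since $k=o(X_N)$, the middle term is at most $\beta$. □

**Total Regret.** Condition on the probed set and its outcomes. The unprobed contents use independent randomness, so Proposition 3 applies whenever (3) holds. The probed contents add at most $Cm$ to the holding and leasing costs, and $m\le\alpha N$. Failure of (3) adds $O(1)$ in expectation. The regret is thus $O(\varepsilon N)$.

For Probe I this is the bound of Theorem 1. For Probe II we have $k\log k=(\frac12+o(1))X_N$, so $\varepsilon=e^{-(1/2+o(1))X_N}$, which is the bound of Theorem 2. The fit is a linear program of polynomial size, and Proposition 2 handles the plan. □

## APPENDIX C: PROOF OF THEOREM 3

The upper bounds are Theorems 1 and 2. For the lower bounds, all queues start full and share a delivery rate $\mu$.

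**Two Populations.** Let $V_\lambda(r)=\int_0^re^{-\lambda u}du$, which is convex and decreasing in $\lambda$. Fix $\lambda_0\in(0,\bar\lambda/2]$ so small that
$$
e^{-\lambda_0T}\ge1-\frac1{S_{\max}},\qquad \bar\mu S_{\max}\int_0^TV_{\lambda_0}(r)\,dr\ge c_b.\tag{7}
$$
Let $\sigma$ be a signed measure on $[\lambda_0,\infty)$ with total variation norm at most 1. Suppose that its Laplace transform $g$ is positive on $(0,T]$. Put $\nu(d\lambda)=\lambda_0\sigma(d\lambda)/(4\lambda)$, and define two laws of the request rate by
$$
G_\pm=\tfrac14\delta_{\lambda_0}+|\nu|\mp\nu+(\text{remaining mass})\,\delta_0 .
$$
Both have mean at most $\lambda_0$, and
$$
\int e^{-\lambda u}\,d(G_+-G_-)=\frac{\lambda_0}2\int_0^ug(r)\,dr .\tag{8}
$$

Define $v_\pm(t)=\mu S_{\max}\int V_\lambda(T-t)\,dG_\pm$ and $W_\pm=\int_0^Tv_\pm(t)\,dt$. Jensen's inequality gives
$$
v_\pm(t)\ge\mu S_{\max}V_{\lambda_0}(T-t).\tag{9}
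$$
Choose $\mu$ so that $W_++W_-=2c_b$. By (7) and (9), $c\le\mu\le\bar\mu$. By (8),
$$
W_\pm=c_b\pm\kappa,\qquad \kappa=\frac{\mu S_{\max}\lambda_0}8\,\Gamma,\qquad \Gamma=\int_0^T(T-u)^2g(u)\,du .
$$
Write $\mathbb E_\pm$ for expectation when the request rates are i.i.d. from $G_\pm$.

**Lemma 3.** *Under every policy,*
$$
\mathbb E_\pm\sum_n\int_0^T(S_{\max}-S_n(t))\,dt\le\mathbb E_\pm\int_0^Tv_\pm(t)\sum_nA_n(t)\,dt .
$$
*Equality holds if contents are cached only before their first delivery.*

*Proof.* Each delivery creates a vacancy in its queue. Let requests fill the oldest vacancy first. The left side is then the expected total lifetime of the vacancies within the frame.

A cached full queue creates vacancies at rate $\mu S_{\max}$. One created at time $t$ lasts until the next request, so its mean lifetime given $\lambda$ is $V_\lambda(T-t)$. At a content's first delivery, the posterior of $\lambda$ is still $G_\pm$, and the contribution per unit of cached time is exactly $v_\pm(t)$. If the queue has refilled, a request has been seen. Then $\lambda\ge\lambda_0$, and (9) bounds the contribution by $v_\pm(t)$.

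A cached queue that is not full contributes at most $\mu(S_{\max}-1)(T-t)$. This is at most $v_\pm(t)$ by (7) and (9). □

**Indistinguishability.** Put $\Lambda=\bar\mu S_{\max}+2\lambda_0$ and $K=1+2\Lambda/\lambda_0$, and let $\tau=o(1)$.

**Lemma 4.** *Suppose that the integral defining $g$ converges absolutely near the disc $|z|\le K\tau$, and that $|g|\le\delta$ on this disc. For every policy, the laws of the seed and the observations up to time $\tau$ under the two populations are within $CN\delta$ in total variation. If $\sigma$ is supported on $[\lambda_0,2\lambda_0]$, they are within $C\sqrt N\delta$.*

*Proof.* First consider one arm under any policy. Suppose it has accepted $i$ requests and spent time $u\le\tau$ below $S_{\max}$. The likelihood ratio is $m_+/m_-$, where
$$
m_\pm=\int\lambda^ie^{-\lambda u}\,dG_\pm\ge c\lambda_0^i .
$$
Cauchy's estimate for (8), on the disc of radius $(K-1)\tau$ about $u$, gives
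$$
\rho:=|m_+/m_--1|\le C\delta\,\frac{i!}{(2\Lambda\tau)^i}.
$$
Since the queue starts full, $i$ accepted requests require at least $i$ deliveries. This has probability at most $(\Lambda\tau)^i/i!$, so $\mathbb E_-\rho\le C\delta$.

Under the support condition, the total jump rate is at most $\Lambda$, and at least $2i$ jumps are required. The probability is then at most $(\Lambda\tau)^{2i}/(2i)!\le((\Lambda\tau)^i/i!)^2$, so $\mathbb E_-\rho^2\le C\delta^2$.

For $N$ arms, switch their priors one at a time. At each switch, the other arms can be simulated within a single-arm policy, so the switch costs at most $C\delta$ in total variation. This proves the first bound.

For the second, the joint log-likelihood ratio is the sum of $\log(m_+/m_-)$ over the arms. By the same simulation, the $\mathbb E_+$-mean of each term is a single-arm KL divergence. It is at most the corresponding $\chi^2$-divergence, which is at most $C\delta^2$. Pinsker's inequality finishes the proof. □

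**The Regret of Any Learner.** Suppose that the distance in Lemma 4 is $o(1)$. By (9), $y:=\int_0^\tau v_+(t)\,dt\ge c\tau$, uniformly in $\sigma$. By scaling $\sigma$ down if necessary, we can arrange
$$
c\min(\tau,\Gamma)\le\kappa\le y,
$$
where $\Gamma$ refers to the unscaled measure. Scaling down preserves the hypotheses of Lemma 4.

Let $B_\tau\le B$ be the learner's peak storage up to time $\tau$. Let $\mathcal C_0=NS_{\max}T$ be the cost of leasing nothing. The priors are exchangeable, so the mean of $\mathrm{OPT}$ is at most the mean cost of any fixed policy.

Under $G_-$, Lemma 3 shows that the learner's mean cost is at least $\mathcal C_0+\kappa\,\mathbb E_-B$. Its mean regret is therefore at least $\kappa\,\mathbb E_-B_\tau$.

Under $G_+$, its mean cost is at least
$$
\mathcal C_0+\mathbb E_+\big[c_bB-yB_\tau-(W_+-y)B\big]\ge\mathcal C_0-\kappa\,\mathbb E_+B_\tau .
$$
Compare this with the policy that keeps $B_0=\lfloor bN\rfloor$ slots filled with contents that have had no delivery, where $b=\min\{\alpha,1/(2+2\bar\mu S_{\max}T)\}$. A Poisson tail bound shows that it runs out of such contents with probability at most $e^{-cN}$. By the equality in Lemma 3, its mean cost is at most $\mathcal C_0-\kappa B_0+o(1)$. The learner's mean regret is thus at least $\kappa(B_0-\mathbb E_+B_\tau)-o(1)$.

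Since $|\mathbb E_+B_\tau-\mathbb E_-B_\tau|=o(N)$, adding the two bounds shows that one of the mean regrets is at least
$$
cN\min(\tau,\Gamma)-o(1).\tag{10}
$$

**Bounded Request Rates.** Take $\tau=e^{-X_N/2}$, $k=\lceil\sqrt{\log N/\log\log N}\rceil$, and
$$
g(z)=e^{-\lambda_0z}\Big(\frac{1-e^{-\lambda_0z/k}}2\Big)^k .
$$
This is the transform of a signed measure of norm 1 on $[\lambda_0,2\lambda_0]$, so all sampled instances lie in $\Theta_3^N$. On $|z|\le K\tau$ we have $|g|\le(C\tau/k)^k=o(N^{-1/2})$, because $\tau^k\le N^{-1/2}$. Moreover, $\Gamma\ge(c/k)^k=e^{-(1/2+o(1))X_N}$. Now (10) gives the bound for $\Theta_3$.

**Large Request Rates.** Take $\tau=c_1\log\log N/\log N$, $k=\lceil\log N\rceil$, $a=4K\tau$, and
$$
g(z)=\frac{e^{-\lambda_0z}}{1+\sqrt k}\Big(\frac z{z+a}\Big)^k .
$$
Let $L_j$ be the Laguerre polynomials, which are orthonormal for $e^{-x}dx$ on $[0,\infty)$. The Laplace transform of $ae^{-a\lambda}L_j(a\lambda)$ is $az^j/(z+a)^{j+1}$. Summing a geometric series shows that $(z/(z+a))^k$ is the transform of
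$$
\delta_0-ae^{-a\lambda}\sum_{j<k}L_j(a\lambda)\,d\lambda .
$$
By Cauchy–Schwarz and orthonormality, this measure has norm at most $1+\sqrt k$. Shifting it by $\lambda_0$ and dividing by $1+\sqrt k$ gives an admissible $\sigma$.

The same inequality bounds the mass of $|\sigma|$ above $N^2$ by $e^{-a(N^2-\lambda_0)/2}$. Regret is always at most $CN$, so instances outside $\Theta_1^N$ contribute $o(1)$ to the mean regret.

On $|z|\le K\tau$ we have $|g|\le C3^{-k}=o(1/N)$. On $[T/2,T]$, for sufficiently small $c_1$,
$$
g\ge ck^{-1/2}e^{-2ka/T}\ge c(\log N)^{-3/4}.
$$
Hence $\Gamma\ge\tau$, and (10) gives $\Delta_N(\Theta_1)\ge cN\log\log N/\log N$. □

**Remark 3.** *The construction also shows why the benchmark cannot be told the labels. Take $\sigma=0$, so that $W_\pm=c_b$. By Lemma 3, every learner has mean cost at least $\mathcal C_0$. A policy that knows which contents have $\lambda=0$ gains the positive constant $\mu S_{\max}T^2/2-c_b$ on each of $\Omega(N)$ slots.*
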